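# Online Ranking by Anchoring

Claude

*Autonomous unpublished manuscript*

We study online prediction of ranks in $\{1,\dots,k\}$ under a margin assumption. Crammer and Singer bounded the ranking loss of their PRank algorithm by $(k-1)(R^2+1)/\gamma^2$. We determine the optimal loss, including its leading constant. For deterministic learners, the best coefficient of $R^2/\gamma^2$ is exactly $\frac14(\sqrt{\lfloor k/2\rfloor}+\sqrt{\lceil k/2\rceil})^2$, and the norm of the thresholds can be removed from the bound. If every rank occurs in the sequence, the coefficient drops to one, as in binary classification. Both facts follow from a single theorem, which gives the minimax loss to first order for every pattern of gaps between ranks and for a broad class of losses, uniformly in $k$. The algorithm that attains it does not know the gaps and solves one quadratic program per mistake.

## 1 Introduction

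A rating is a label with an order. If a viewer gives a film five stars, a prediction of four stars is better than a prediction of one. In online ranking, the learner sees an instance $x^t\in\mathbb R^n$, predicts a rank $\hat y^t\in\{1,\dots,k\}$, and is then told the true rank $y^t$. Its *ranking loss* is $\sum_t|\hat y^t-y^t|$. Throughout, $k\ge2$ and $\|x^t\|\le R$ for a known $R>0$.

Crammer and Singer (2005) approached this problem with a weight vector and $k-1$ thresholds. Their main theorem rests on the following hypothesis.

**(H)** There are $w^*$ and $b_1^*\le\dots\le b^*_{k-1}$ with $\|w^*\|^2+\|b^*\|^2=1$, and $\gamma>0$, such that for all $t$ we have $w^*\cdot x^t-b^*_r\ge\gamma$ when $r<y^t$ and $w^*\cdot x^t-b_r^*\le-\gamma$ when $r\ge y^t$.

Under (H), the ranking loss of PRank is at most

$$\frac{(k-1)R^2+1}{\gamma^2}\le(k-1)\frac{R^2+1}{\gamma^2}.\tag{1.1}$$

The number of ranks enters twice, through the factor $k-1$ and through the presence of $b^*$ in the normalization. The geometric quantity, which corresponds to the perceptron bound of Novikoff (1962), is

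$$G=R^2\|w^*\|^2/\gamma^2 .$$

If the thresholds are spread evenly over the range $[-R\|w^*\|,R\|w^*\|]$ of possible scores, the right-hand side of equation 1.1 is of order at least $k^2G$.

To state our results, define for integers $h\ge2$

$$\kappa_h=\tfrac14\left(\sqrt{\lfloor h/2\rfloor}+\sqrt{\lceil h/2\rceil}\right)^2\le h/2 .$$

Thus $\kappa_2=1$, $\kappa_3\approx1.457$, $\kappa_4=2$, and $\kappa_5\approx2.475$. Under (H) we prove the following, with absolute implied constants.

- One algorithm has ranking loss at most $\kappa_kG+O(kG^{7/8}+k)$. If every rank occurs at least once, the same algorithm has ranking loss at most $G+O(G^{15/16})$, whatever the value of $k$.
- A second algorithm has ranking loss at most $(\kappa_kR^2+1)/\gamma^2$. This is strictly below equation 1.1 for all $k\ge3$.
- No deterministic learner can replace $\kappa_k$ by a smaller number. For randomized learners, the optimal coefficient is $(k-1)/2$.

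The first item is a special case of theorem 1, our main result. That theorem allows a different margin for each pair of ranks and covers other losses, including the number of mistakes and the squared rank error. Its leading term is optimal in every case.

Section 2 presents the algorithm and section 3 analyzes it. Sections 4 and 5 give the norm-optimized and randomized versions. Section 6 proves the lower bounds, and section 7 lists open questions.

We close this introduction with the nearest earlier work. Manwani (2018) and Manwani and Chandra (2018) extended the perceptron and passive-aggressive approaches to interval labels. For exact labels, their separable bounds reduce to equation 1.1. Jain, Natarajan, and Tewari (2015) treat ordinal regression within a general perceptron scheme. The bound of Milidiú and Rocha (2019) has no explicit factor $k-1$, but it normalizes $k-1$ weight vectors jointly. Under (H) it reads $(R^2+1)((k-1)\|w^*\|^2+\|b^*\|^2)/\gamma^2$. We know of no earlier determination of the optimal constant for $k\ge3$.

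Several ingredients are borrowed. Margins that grow with the distance between a rank and a threshold were suggested, without analysis, in section 4 of Crammer and Singer (2005). Margins equal to the square root of a cost appear in Dekel, Keshet, and Singer (2004) and in Crammer, Dekel, Keshet, Shalev-Shwartz, and Singer (2006). Pairwise margins and unpenalized thresholds are familiar from batch ranking (Herbrich, Graepel, & Obermayer, 2000; Shashua & Levin, 2002). Representing a class by a point of its convex hull is standard for support vector machines (Bennett & Bredensteiner, 2000). For two classes, Ho-Nguyen, Kılınç-Karzan, Nguyen, and Shen (2025) give translation-invariant online guarantees.

## 2 The Anchored PRank Algorithm

We call a loss $\ell(i,j)=\rho(i,j)^2$ *admissible* if $\rho$ is a metric on $\{1,\dots,k\}$ that is monotone, meaning that $\rho(i,j)\le\rho(i',j')$ whenever $i'\le i\le j\le j'$. Its largest value is $\Lambda=\ell(1,k)$. For $i<j$, define

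$$c_{ij}=\tfrac14\max_{i\le r<j}\big(\rho(i,r+1)+\rho(r,j)\big)^2 .\tag{2.1}$$

The main examples are as follows. The first row uses the concavity of the square root.

| Loss | $\ell(i,j)$ for $i<j$ | $\Lambda$ | $c_{ij}$ |
|---|---|---|---|
| Ranking | $j-i$ | $k-1$ | $\kappa_{j-i+1}$ |
| Zero-one | $1$ | $1$ | $1$ |
| Squared | $(j-i)^2$ | $(k-1)^2$ | $(j-i+1)^2/4$ |

A sequence has *margin profile* $(\gamma_{ij})_{i<j}$, where $\gamma_{ij}>0$, if some unit vector $u$ satisfies

$$u\cdot x^s-u\cdot x^t\ge2\gamma_{ij}\qquad\text{whenever } y^t=i<j=y^s.\tag{2.2}$$

We allow $\gamma_{ij}=\infty$ if $i$ or $j$ never occurs. The quantity that governs the problem is

$$B=R^2\max_{i<j}\frac{c_{ij}}{\gamma_{ij}^2}.\tag{2.3}$$

Our algorithm, An-PRank, uses the same rules as PRank. It holds $w$ and $b_1\le\dots\le b_{k-1}<b_k=\infty$, and predicts $\min\{r:w\cdot x<b_r\}$. It sorts its mistakes into types and keeps, for each type, a moving average of the instances involved. We call this average an *anchor*. The thresholds move at no cost, subject to keeping a prescribed distance from the scores of the anchors.

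Types depend on a precision $N\ge8$. For $m=0,1,2,\dots$, put

$$\theta=1-1/N,\qquad s_m=\theta^m\sqrt\Lambda,\qquad \delta_m=(1-2/N)s_m .$$

Partition the ranks into *blocks of level $m$* from left to right. A block starts at the smallest uncovered rank $i$ and ends at the largest $j\ge i$ with $\rho(i,j)\le s_m/N$.

A mistake $(\hat y,y)$ has *type* $C=(m,J,\sigma)$, where

- $m$ is determined by $s_{m+1}<\rho(\hat y,y)\le s_m$;
- $J$ is the block of level $m$ that contains $y$;
- $\sigma=\operatorname{sign}(y-\hat y)$.

By the triangle inequality, $\rho(\hat y,j)>s_{m+1}-s_m/N=\delta_m$ for all $j\in J$. In particular, $\hat y$ lies below $J$ if $\sigma=+1$ and above $J$ if $\sigma=-1$. Among the ranks on that side whose distance from every element of $J$ is at least $\delta_m$, let $i_C$ be the one nearest to $J$ in the order. Set $r_C=i_C$ if $\sigma=+1$ and $r_C=i_C-1$ if $\sigma=-1$. Then $r_C\in\{1,\dots,k-1\}$ depends only on $C$, and every mistake of type $C$ satisfies

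$$\hat y\le r_C\ \text{ if }\sigma=+1,\qquad \hat y-1\ge r_C\ \text{ if }\sigma=-1.\tag{2.4}$$

The anchor $q_C$ imposes the constraint

$$\sigma\,(w\cdot q_C-b_{r_C})\ge\delta_m .\tag{2.5}$$

The algorithm runs in epochs of increasing precision, as shown in Figure 1.

---

**Initialize:** $w=0$, $b_1=\dots=b_{k-1}=0$, $N=8$, no anchors.

**Loop:** For $t=1,2,\dots,T$

- Get $x^t$, predict $\hat y^t=\min\{r:w\cdot x^t<b_r\}$, and get $y^t$.
- If $\hat y^t\ne y^t$, let $C=(m,J,\sigma)$ be the type of the mistake.
  1. If $C$ has no anchor, set $w'=w$ and $q_C=x^t$. Otherwise, with $g=x^t-q_C$, set
  $$w'=w+\sigma\theta\delta_m\,g/R^2,\qquad q_C\leftarrow q_C+g/N.$$
  2. Replace $(w,b)$ by any minimizer of $\|w-w'\|^2$ subject to $b_1\le\dots\le b_{k-1}$ and to equation 2.5 for all current anchors.
  3. If the loss in the current epoch has reached $\Lambda N^8$, begin a new epoch: discard the anchors, double $N$, and keep $(w,b)$.

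*Figure 1: The An-PRank algorithm.*

---

A prediction takes $O(n+\log k)$ operations. Step 2 is a convex quadratic program in $n+k-1$ variables. There are never more anchors than mistakes, and for the ranking loss there are $O(Nk\log k)$ of them. The vector $w$ stays in the span of the instances, so kernels can be used.

## 3 Analysis

We first show that step 2 is always feasible, so that the algorithm always holds a valid ranking rule. Fix a sequence with margin profile $(\gamma_{ij})$ and put $w^\circ=(\sqrt B/R)\,u$. We call $w^\circ\cdot x^t$ the *score* of example $t$. Scores lie in $[-\sqrt B,\sqrt B]$. If $y^t=i\le r<j=y^s$, equations 2.1 to 2.3 give

$$w^\circ\cdot x^s-w^\circ\cdot x^t\ge2\sqrt{c_{ij}}\ge\rho(i,r+1)+\rho(r,j).\tag{3.1}$$

Taking $r=i$ shows that this difference is at least $\rho(i,j)$. Progress is measured by

$$P(w)=R^2\|w-w^\circ\|^2,\qquad P(0)=B.$$

**Lemma 1 (feasibility and order).** *The program in step 2 always has a minimizer, and every minimizer satisfies $P(w)\le P(w')$.*

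**Proof.** Let $b^\circ_r$ be the maximum of $-\sqrt B-\sqrt\Lambda$ and of all the numbers $w^\circ\cdot x^t+\rho(y^t,r+1)$ with $y^t\le r$. By the monotonicity of $\rho$, these thresholds are nondecreasing in $r$. They satisfy

$$b^\circ_r-w^\circ\cdot x^t\ge\rho(y^t,r+1)\quad(r\ge y^t),\qquad w^\circ\cdot x^t-b_r^\circ\ge\rho(r,y^t)\quad(r<y^t).$$

The first inequality holds by definition. The second follows from equation 3.1 and from $w^\circ\cdot x^t-\rho(r,y^t)\ge-\sqrt B-\sqrt\Lambda$.

Take a type $C=(m,J,\sigma)$ and an example with $y^t\in J$. For either sign, these inequalities give

$$\sigma(w^\circ\cdot x^t-b^\circ_{r_C})\ge\rho(i_C,y^t)\ge\delta_m.$$

The anchor $q_C$ is a convex combination of such instances, so $(w^\circ,b^\circ)$ satisfies equation 2.5.

The vectors $w$ that admit feasible thresholds form a linear image of a polyhedron, which is closed and convex. This set contains $w^\circ$. Step 2 projects $w'$ onto it, and so cannot increase the distance to $w^\circ$. ∎

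The next lemma is the core of the analysis. A single step in the direction $g=x^t-q_C$ can be harmful: it may move away from $w^\circ$, and $\|g\|^2$ may be as large as $4R^2$. Because the anchor also moves along $g$, both effects telescope.

**Lemma 2 (loss in one epoch).** *Consider an epoch with precision $N$, finished or not. Let $L_N$ be its loss, and let $w_{\rm in}$ and $w_{\rm out}$ be its first and last weight vectors. Then*

$$(1-5/N)L_N\le P(w_{\rm in})-P(w_{\rm out})+4N^2\Lambda+9N^3\sqrt{\Lambda B}.$$

**Proof.** Consider a mistake on an instance $x$ whose type $C=(m,J,\sigma)$ already has an anchor $q$. Write $\delta=\delta_m$, $g=x-q$, and $q'=q+g/N$. By equations 2.4 and 2.5,

$$w\cdot x<b_{\hat y}\le b_{r_C}\le w\cdot q-\delta\quad\text{if }\sigma=+1,$$

$$w\cdot x\ge b_{\hat y-1}\ge b_{r_C}\ge w\cdot q+\delta\quad\text{if }\sigma=-1.$$

In both cases $\sigma\,w\cdot g\le-\delta$. Expanding the square in $P(w')$, we obtain

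$$P(w)-P(w')\ge2\theta\delta^2+2\theta\delta\sigma\,w^\circ\cdot g-\theta^2\delta^2\|g\|^2/R^2 .\tag{3.2}$$

Since $q'=\theta q+x/N$, we have $\|q'\|^2=\theta\|q\|^2+\|x\|^2/N-\theta\|g\|^2/N$. Therefore

$$\theta\|g\|^2\le R^2+N(\|q\|^2-\|q'\|^2).$$

Substituting this and $g=N(q'-q)$ into equation 3.2 gives

$$P(w)-P(w')\ge\theta\delta^2+2\theta\delta\sigma N\,w^\circ\cdot(q'-q)-\theta\delta^2N\,\frac{\|q\|^2-\|q'\|^2}{R^2}.\tag{3.3}$$

Let $M_C\ge1$ be the number of mistakes of type $C$ in the epoch, and let $D_C$ be the total decrease of $P$ on those rounds. Let $W_J$ be the difference between the largest and smallest scores of examples whose rank is in $J$. The first mistake of type $C$ does not increase $P$, by lemma 1. To each of the other $M_C-1$ we apply equation 3.3 and lemma 1.

The last two terms of equation 3.3 telescope over these rounds. The first and last values of $w^\circ\cdot q_C$ differ by at most $W_J$, and the first anchor has norm at most $R$. Hence

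$$D_C\ge(M_C-1)\theta\delta^2-2N\delta W_J-\theta N\delta^2.$$

Using $\theta(N+1)\le N$ and $\delta\le s_m$, we get

$$M_C\,\theta\delta_m^2\le D_C+2Ns_mW_J+Ns_m^2 .\tag{3.4}$$

Each mistake of level $m$ costs at most $s_m^2$, and $\theta\delta_m^2\ge(1-5/N)s_m^2$. So the left-hand sides of equation 3.4, summed over the types that occur, are at least $(1-5/N)L_N$. The terms $D_C$ sum to $P(w_{\rm in})-P(w_{\rm out})$.

It remains to sum the other two terms. Fix a level $m$, and call a block occupied if one of its ranks occurs in the sequence. By equation 3.1, different blocks have disjoint score ranges. Thus $\sum_JW_J\le2\sqrt B$, where the sum is over occupied blocks.

To count the occupied blocks, suppose that a whole block $J'$ lies strictly between ranks $i<j$. By monotonicity and the maximality of $J'$,

$$\rho(i,j)\ge\rho(\min J',\max J'+1)>s_m/N.$$

Choose one example from each of the first, third, fifth, and subsequent odd-numbered occupied blocks. Consecutive scores of these examples differ by more than $s_m/N$. So there are at most $2+4N\sqrt B/s_m$ occupied blocks.

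There are two signs, and $\sum_ms_m=N\sqrt\Lambda$ and $\sum_ms_m^2\le N\Lambda$. The remaining terms of equation 3.4 therefore sum to at most

$$2\sum_m\Big(4Ns_m\sqrt B+2Ns_m^2+4N^2s_m\sqrt B\Big)\le4N^2\Lambda+(8N^2+8N^3)\sqrt{\Lambda B}.$$

Finally, $8N^2\le N^3$. ∎

**Theorem 1 (loss bound).** *Let $\ell$ be admissible. On every sequence with $\|x^t\|\le R$ and margin profile $(\gamma_{ij})$, An-PRank satisfies*

$$\sum_{t=1}^T\ell(\hat y^t,y^t)\le B+O\big(\Lambda^{1/8}B^{7/8}+\Lambda\big),\qquad B=R^2\max_{i<j}\frac{c_{ij}}{\gamma_{ij}^2}.$$

*The implied constant is absolute. In particular, it does not depend on $k$, $n$, $T$, the loss, or the profile.*

**Proof.** The stopping rule ensures $L_N\le\Lambda(N^8+1)$, so $5L_N/N+4N^2\Lambda\le6\Lambda N^7$. By lemma 2,

$$L_N\le P(w_{\rm in})-P(w_{\rm out})+6\Lambda N^7+9N^3\sqrt{\Lambda B}.$$

The weight vector is kept between epochs, so the potentials telescope. Summing two geometric series, we find that the total loss in the epochs with precisions $8,16,\dots,N$ is at most

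$$B+7\Lambda N^7+11N^3\sqrt{\Lambda B}.\tag{3.5}$$

Suppose that an epoch with $N\ge16$ is finished. Then $\Lambda N^8$ is at most the quantity in equation 3.5. With $z=\sqrt{B/\Lambda}/N^4$, this implies $1\le z^2+(7+11z)/16$. That forces $z>1/4$, which means $N^8<16B/\Lambda$.

The last precision used is consequently at most $\max\{16,\,3(B/\Lambda)^{1/8}\}$. Substitute this into equation 3.5 and use $\sqrt{\Lambda B}\le\Lambda+\Lambda^{1/8}B^{7/8}$. ∎

We now return to the hypothesis under which PRank was analyzed.

**Corollary 1 (bounds under the PRank hypothesis).** *Assume (H), and let $G=R^2\|w^*\|^2/\gamma^2$.*

*(a) Run with the ranking loss, An-PRank satisfies $\sum_t|\hat y^t-y^t|\le\kappa_kG+O(kG^{7/8}+k)$.*

*(b) If every rank occurs in the sequence, the same run satisfies $\sum_t|\hat y^t-y^t|\le G+O(G^{15/16})$.*

*(c) Run with the zero-one loss, An-PRank makes at most $G+O(G^{7/8}+1)$ mistakes.*

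**Proof.** If $w^*=0$, only one rank occurs and theorem 1 applies with $B=0$. Otherwise, equation 2.2 holds with $u=w^*/\|w^*\|$ and

$$\gamma_{ij}=\frac{\gamma+(b^*_{j-1}-b^*_i)/2}{\|w^*\|}\ge\frac{\gamma}{\|w^*\|}.$$

This gives $B\le\kappa_kG$ in part (a) and $B\le G$ in part (c).

For part (b), an example of rank $r$ with $1<r<k$ forces $b_r^*-b^*_{r-1}\ge2\gamma$. Hence $\gamma_{ij}\ge(j-i)\gamma/\|w^*\|$. Since $\kappa_{j-i+1}\le(j-i)^2$, we get $B\le G$. Moreover, $\gamma_{1k}\le R$ gives $\Lambda=k-1\le\sqrt G$, so the remainder in theorem 1 is $O(G^{15/16})$. ∎

For evenly spread thresholds, part (b) improves the right-hand side of equation 1.1 by a factor of order at least $k^2$. The algorithm need not be told that all ranks will occur.

Theorem 1 extends to arbitrary sequences by the device of Freund and Schapire (1999). Give each instance a new private coordinate of value $\Delta>0$, and run An-PRank with radius $\sqrt{R^2+\Delta^2}$.

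**Theorem 2 (loss bound for the inseparable case).** *Let $u$ be a unit vector, and let $\xi_1,\dots,\xi_T$ be reals such that equation 2.2 holds with each $u\cdot x^t$ replaced by $u\cdot x^t+\xi_t$. Put $D^2=\sum_t\xi_t^2$. Then the augmented algorithm obeys the bound of theorem 1 with*

$$B=(R^2+\Delta^2)\Big(1+\frac{D^2}{\Delta^2}\Big)\max_{i<j}\frac{c_{ij}}{\gamma_{ij}^2}.$$

*If $\Delta^2=RD$, this equals $(R+D)^2\max_{i<j}c_{ij}/\gamma_{ij}^2$.*

The proof is in the appendix.

## 4 A Norm-Optimized Version with Hedged Predictions

The constant in the remainder of theorem 1 is large. If we accept the normalization of (H), the optimal coefficient can be had in a fully explicit bound. We use the projection step of the norm-optimized algorithm of Crammer and Singer (2005), apply it on every round, and change the prediction rule.

The algorithm holds $v=(w,b)\in\mathbb R^{n+k-1}$, initially zero. Put $\lambda=\kappa_kR^2+1$. Given $x^t$, define for each rank $j$ the nonempty polyhedron

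$$K_j=\{(w,b):\ w\cdot x^t-b_r\ge1\text{ for }r<j,\ \ w\cdot x^t-b_r\le-1\text{ for }r\ge j\}.$$

Let $d_j$ be the distance from $v$ to $K_j$, and let $f_j=\lfloor\lambda d_j^2\rfloor$. One can think of $f_j$ as the loss that the update will pay for if the rank turns out to be $j$. The algorithm predicts

$$\hat y^t=\max\{1,\ \max_j(j-f_j)\}$$

and then replaces $v$ by its projection onto $K_{y^t}$.

**Lemma 3 (hedging).** *For every rank $j$, we have $|\hat y^t-j|\le f_j$.*

**Proof.** By definition, $\hat y^t\ge j-f_j$. For the other direction, it suffices to show that $j-f_j\le i+f_i$ for all $i<j$.

Put $h=j-i+1$. The linear functional

$$(w,b)\mapsto w\cdot x^t-\frac{b_i+\dots+b_{j-1}}{h-1}$$

is at least $1$ on $K_j$ and at most $-1$ on $K_i$. Its squared norm is at most $R^2+1/(h-1)$. This is at most $\lambda/\kappa_h$, because $\kappa_h\le\kappa_k$ and $\kappa_h\le h-1$. Therefore $\sqrt\lambda\,(d_i+d_j)\ge2\sqrt{\kappa_h}$.

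If $f_i+f_j<j-i$, the positive integers $f_i+1$ and $f_j+1$ sum to at most $h$. Then

$$\sqrt\lambda\,(d_i+d_j)<\sqrt{f_i+1}+\sqrt{f_j+1}\le2\sqrt{\kappa_h},$$

which is a contradiction. ∎

**Theorem 3 (explicit loss bound).** *Under (H), the ranking loss of this algorithm is at most $(\kappa_kR^2+1)/\gamma^2$.*

**Proof.** The point $v^\circ=(w^*,b^*)/\gamma$ belongs to $K_{y^t}$ on every round. Lemma 3 and the Pythagorean inequality for projections give

$$|\hat y^t-y^t|\le\lambda\|v^{t+1}-v^t\|^2\le\lambda\big(\|v^t-v^\circ\|^2-\|v^{t+1}-v^\circ\|^2\big).$$

The sum over $t$ is at most $\lambda\|v^\circ\|^2=\lambda/\gamma^2$. ∎

## 5 A Randomized Version

Since theorem 1 is uniform in the number of ranks, we may refine the rank scale without enlarging the remainder. Fix an integer $M\ge1$. Run An-PRank on the ordered set $\{1,1+1/M,1+2/M,\dots,k\}$ with the loss $|i-j|$. Round each prediction at random to an adjacent integer, preserving its mean. The updates use the unrounded prediction.

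**Theorem 4 (expected loss bound).** *On every sequence with margin profile $(\gamma_{ij})$, the expected ranking loss of this algorithm is at most*

$$(1+1/M)B'+O\big(k^{1/8}B'^{\,7/8}+k\big),\qquad B'=R^2\max_{i<j}\frac{j-i}{2\gamma_{ij}^2},$$

*with an absolute implied constant.*

**Proof.** For an integer $y$, the function $|\cdot-y|$ is affine between consecutive integers. Rounding therefore preserves the expected loss. On the refined scale we have $\Lambda=k-1$, and concavity of the square root gives $c_{ij}\le(j-i+1/M)/2$. Only integer ranks occur, so $B\le(1+1/M)B'$. Now apply theorem 1. ∎

## 6 Lower Bounds

The classical lower bound for the perceptron uses orthogonal instances. We add a small common component, which lets the adversary exploit unequal costs for the two directions of error. This is the source of the irrational values of $\kappa_k$.

**Theorem 5 (lower bounds).** *Fix $R$, an admissible loss, and a margin profile, all known to the learner. In sufficiently high dimension:*

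*(a) Every deterministic learner has loss at least $B-\sqrt{\Lambda B}-\Lambda$ on some sequence with this profile.*

*(b) Every randomized learner has expected ranking loss at least $B'-(k-1)/2$ on some sequence with this profile.*

**Proof.** (a) Assume that the claimed bound is positive. Choose $i<j$ attaining the maximum in equation 2.3, and $r$ attaining the maximum in equation 2.1. Put

$$a=\rho(i,r+1),\qquad a'=\rho(r,j),\qquad\mu=\frac{a-a'}2,\qquad\beta=\frac12\sqrt{\Lambda/B}<1.$$

Then $a+a'=2\sqrt{c_{ij}}$ and $\mu^2\le\Lambda/4=\beta^2B$. With $e_0,e_1,\dots$ orthonormal, present

$$x^t=R\big(\sqrt\beta\,e_0+\sqrt{1-\beta}\,e_t\big).$$

If $\hat y^t>r$, announce rank $i$ and set $z_t=-a$. Otherwise announce rank $j$ and set $z_t=a'$. By monotonicity, the loss on the round is at least $z_t^2$.

Let $S=\sum_tz_t^2$, and play another round as long as $S+\Lambda\le(1-\beta)^2B$. The game ends after at most $B/\min(a,a')^2$ rounds, with

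$$B-\sqrt{\Lambda B}-\Lambda\le(1-\beta)^2B-\Lambda<S\le(1-\beta)^2B .$$

To check the profile, let

$$w=\frac{\mu}{R\sqrt\beta}\,e_0+\sum_t\frac{z_t}{R\sqrt{1-\beta}}\,e_t .$$

Then $w\cdot x^t=\mu+z_t$, which equals $-\sqrt{c_{ij}}$ for rank $i$ and $\sqrt{c_{ij}}$ for rank $j$. Also,

$$R^2\|w\|^2=\frac{\mu^2}\beta+\frac S{1-\beta}\le\beta B+(1-\beta)B=B.$$

So $u=w/\|w\|$ satisfies $u\cdot x^t\le-\gamma_{ij}$ for rank $i$ and $u\cdot x^t\ge\gamma_{ij}$ for rank $j$. No other rank occurs, so equation 2.2 holds.

(b) Choose $i<j$ attaining the maximum in $B'$, and let $T=\lfloor R^2/\gamma_{ij}^2\rfloor$. If $T=0$, there is nothing to prove. Otherwise present $Re_1,\dots,Re_T$ with independent ranks uniform on $\{i,j\}$. Every outcome satisfies equation 2.2 with $u=T^{-1/2}\sum_t\pm e_t$, the signs being chosen according to the ranks. Each round costs at least $(j-i)/2$ in expectation. Some outcome therefore costs at least $T(j-i)/2\ge B'-(k-1)/2$. ∎

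Theorems 1 and 5 show that the deterministic minimax loss is $(1+o(1))B$ as $B/\Lambda\to\infty$, uniformly over $k$, admissible losses, and profiles. Letting $M$ grow in theorem 4 shows that the randomized minimax ranking loss is $(1+o(1))B'$ as $B'/k\to\infty$.

For the ranking loss with all $\gamma_{ij}=\gamma$, both constructions can use the ranks $1$ and $k$. The resulting sequences satisfy (H) with $w^*=u$ and $b^*=0$. Together with theorem 3, this places the deterministic minimax ranking loss $V$ under (H) in the range

$$\kappa_k\frac{R^2}{\gamma^2}-k\frac R\gamma-k\ \le\ V\ \le\ \frac{\kappa_kR^2+1}{\gamma^2}.$$

Since $G\le R^2/\gamma^2$, corollary 1(a) further gives $V=(1+o(1))\kappa_kR^2/\gamma^2$ as $R/\gamma\to\infty$.

A better analysis of PRank itself could not give this constant. When only the ranks $1$ and $k$ occur, the thresholds of PRank remain equal, so it predicts only $1$ or $k$. On $\lfloor R^2/\gamma^2\rfloor$ orthogonal instances, an adversary can then make it lose $k-1$ on every round.

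## 7 Conclusion

To first order, the optimal dimension-free loss in online ranking with a margin is $R^2\max_{i<j}c_{ij}/\gamma_{ij}^2$. It is determined by the single hardest pair of ranks. Learning all the other thresholds, without knowing their positions or spacing, affects only lower-order terms.

Two questions remain. The second-order terms of our upper and lower bounds, $\Lambda^{1/8}B^{7/8}$ and $\sqrt{\Lambda B}$, do not match. We also do not know whether theorem 1 can be attained with the $O(n+k)$ time and memory that PRank uses per round.

## Appendix: Technical Proofs

**A.1 Proof of Theorem 2.** The augmented instances $(x^t,\Delta e_t)$ have squared norm at most $R^2+\Delta^2$. The new coordinates can be created as the rounds arrive. Let $Z=\sqrt{1+D^2/\Delta^2}$. The vector $(u,\xi_1/\Delta,\dots,\xi_T/\Delta)/Z$ has unit norm, and its inner product with the $t$th augmented instance is $(u\cdot x^t+\xi_t)/Z$. The augmented sequence thus has margin profile $(\gamma_{ij}/Z)$, and theorem 1 applies to it. ∎
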